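\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Degree-Based Exponential Random Graphs\\ Are Tractable but Not Scale-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degree-based exponential random graph model gives each graph on $n$ vertices probability proportional to $\exp(-\sum_v h(d_v))$. These models are a standard description of uneven degrees, and have been proposed as priors for learning scale-free networks. We determine which degree distributions they can produce, and show how to sample from them. The function $h$ is arbitrary and may depend on $n$, subject only to a parity condition when $n$ is odd.

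No such model has a power law as its limiting degree distribution. A distribution with mean $\mu$ is a possible limit if and only if its generating function is bounded by that of twice a Poisson variable with mean $\mu/2$. At every density a typical graph has no hubs, and its degree variance is at most twice the Erd\H{o}s--R\'enyi value, up to a small error. In the sparse case power laws remain impossible after adding any term with bounded change statistics.

We also express the log partition function as a one-dimensional maximum, with error $O(\log n)$ uniformly in $h$. This leads to a polynomial time algorithm for sampling and for estimating the partition function, including at parameters where local Markov chains take exponential time.
\end{abstract}

\section{Introduction and Overview}

Many networks have very uneven degrees. The usual way to express this in an exponential random graph model is to charge each vertex a cost depending on its degree:
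\begin{equation}\label{eq:model}
P(G)=\frac1Z\exp\Big\{-\sum_{v}h(d_v)\Big\}.
\end{equation}
We call this a \emph{degree model}. Degree models are the homogeneous Markov graphs of \citet{fs} that have no triangle term. They include all $k$-star models, and the alternating star and geometrically weighted degree models of \citet{sprh}.

\citet{dc} used \eqref{eq:model} as a prior on the structure of a Gaussian graphical model. They took $h$ to be logarithmic, which would give a power law if the degrees were independent with weights $e^{-h}$. The thesis of \citet[Sections 7.4 and 10.2.3]{thesis} leaves three matters open:
\begin{enumerate}
\item Which models actually induce scale-free graphs?
\item Can the degree distribution of a model be found without slow Markov chain simulation?
\item Can $h$ be fitted efficiently to a desired degree distribution?
\end{enumerate}
We settle these for the class \eqref{eq:model}. None of its members is scale-free, and we describe exactly the degree distributions that do occur. Sampling and likelihood maximisation take polynomial time, but no fit can reproduce a target outside that description.

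The obstruction is easy to state informally. In a sparse graph a single vertex of degree $k$ is rare by a factor of about $k!$, so a power law needs $e^{-h(k)}$ to supply a reward of that size. If all vertices move to degree $k$ together, each new edge serves two of them, and the factor is only about $\sqrt{k!}$ per vertex. A reward large enough to create a few hubs therefore moves the whole graph to a higher density. Most of our work goes into making this exact with no assumptions on the shape or growth of $h$.

Section~\ref{sec:background} gives the setup and reviews earlier work. Sections~\ref{sec:results} and~\ref{sec:sampler} state our results, and Section~\ref{sec:theory} proves them. The published theorems we use are stated in Appendix~\ref{sec:appendix}.

\section{Degree Models}\label{sec:background}

In this section we fix notation, introduce the function of one variable that governs a degree model, and describe what was previously known.

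\subsection{Problem setup}

Graphs are simple, on $n$ labelled vertices. We write $w(k)=e^{-h(k)}$ for $0\le k\le n-1$, and allow some, but not all, of these weights to vanish. The \emph{weight} of a graph is $\prod_v w(d_v)$, so $Z$ is the total weight. For a degree sequence $d$ we put
\[
D=\sum_v d_v,\qquad m=\frac Dn,\qquad \lambda=\frac{m}{n-1},\qquad \sigma^2=m(1-\lambda).
\]
Thus $\sigma^2$ is the variance of a degree in the Erd\H{o}s--R\'enyi graph of the same density $\lambda$. The fraction of vertices of degree $k$ is $\hat q(k)$. The letters $c,C$ denote positive constants that may change from line to line. Constants and asymptotic notation never depend on $w$.

For any $\lambda\in[0,1]$, with $0^0=1$, define
\begin{gather*}
b_\lambda(k)=\binom{n-1}{k}\lambda^{k/2}(1-\lambda)^{(n-1-k)/2},\qquad
\phi(\lambda)=\sum_k w(k)b_\lambda(k),\\
\Phi=\max_\lambda\phi(\lambda),\qquad
q_\lambda(k)=\frac{w(k)b_\lambda(k)}{\phi(\lambda)}\quad\text{when }\phi(\lambda)>0 .
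\end{gather*}
The exponents are half those of the binomial distribution, because each pair of vertices is shared between its two ends.

\subsection{Parity}

When $n$ is odd some vertex must have even degree, and this alone can force a hub. For example, if $w$ is supported on $\{1,n-1\}$ and $w(n-1)$ is very small, the typical graph is a star. We exclude this effect as follows.

\begin{defn}
A degree model is \emph{admissible} if $n$ is even, or if $q_{\lambda_*}$ gives the even integers mass at least $n^{-2}$ for some maximiser $\lambda_*$ of $\phi$.
\end{defn}

For odd $n$ it suffices that $h$ is finite and
\begin{equation}\label{eq:second}
h(k-1)-2h(k)+h(k+1)\le\log n\qquad\text{for all odd }k.
\end{equation}
This is clear if $\lambda_*\in\{0,1\}$. Otherwise $q=q_{\lambda_*}$ satisfies $q(k)^2\le4n\,q(k-1)q(k+1)$ for odd $k$, so its odd mass is at most $2\sqrt n$ times its even mass. In particular every concave $h$ is admissible, which covers all the submodular priors of \citet{dc}.

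\subsection{Earlier work}

\paragraph{Dense models.}
\citet{cd} showed that a model with a fixed list of star statistics and fixed, suitably scaled coefficients is close in cut distance to a mixture of Erd\H{o}s--R\'enyi graphs. They found $\log Z$ to within $o(n^2)$. At that precision all sparse graphs look alike, and $o(n)$ hubs cannot be detected. Much finer results are known for the two-star model, through an auxiliary Gaussian field \citep{pn,mx}.

\paragraph{Sparse models.}
The closest work to ours is \citet{muk}. It tilts a sparse Erd\H{o}s--R\'enyi graph by a fixed function of the degrees, and under a growth condition uses large deviations to find $\log Z$ to within $o(n)$, along with the limiting degree distributions. Maximising $\phi$ is a finite-$n$ counterpart of the variational problem there. To rule out power laws one must also handle functions that grow quickly or change with $n$, for which sparse and dense graphs compete. Our error of $O(\log n)$ further gives control of single vertices.

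The tendency of fitted models to put their mass on graphs unlike the data is known as degeneracy \citep{handcock}. \citet{hct} trace it to a failure of log-concavity in the counts of graphs. \citet{tsx} question, without a theorem, whether degree penalties of the kind above produce power laws. With the number of edges held \emph{fixed}, scale-free ensembles are well known in physics \citep{bck,dms}. We return to them in Section~\ref{sec:extra}.

\paragraph{Sampling.}
For dense models with positive interactions, local Markov chains mix rapidly at high temperature and exponentially slowly at low temperature \citep{bbs}. \citet{bnn} sample such low temperature models by starting the chain in the right phase. These results concern fixed statistics and do not extend to arbitrary $h$. Sampling a graph with a \emph{given} degree sequence is a separate problem, for which we use the method of \citet{js}. Our task is to choose the sequence.

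\section{The Possible Degree Distributions}\label{sec:results}

We first describe a single model on a large number of vertices, then characterise the limits of sparse models, and finally consider additional terms in the exponent.

\subsection{Structure at every density}

\begin{thm}\label{thm:structure}
For all large $n$, every admissible degree model satisfies
\[
c\,n^{-2}\Phi^n\le Z\le C\,n^2\Phi^n .
\]
Moreover, for each $A>0$ there is a constant $C_A$ such that, for large $n$, the following hold with probability at least $1-n^{-A}$. Here $m,\lambda,\sigma$ are those of the sampled graph.
\begin{enumerate}
\item[(i)] $\max_v|d_v-m|\le C_A\big(\sigma\sqrt{\log n}+\log n\big)$.
\item[(ii)] $\frac1n\sum_v(d_v-m)^2\le2\sigma^2+C_A(1+\sigma^2)\big(\frac{\log n}{n}\big)^{1/3}$.
\item[(iii)] $\phi(\lambda)\ge\big(1-C_A\frac{\log n}n\big)\Phi$ and $\max_k|\hat q(k)-q_\lambda(k)|\le C_A\big(\frac{\log n}n\big)^{1/2}$.
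\end{enumerate}
\end{thm}

The density need not concentrate, since $\phi$ may have many near-maximisers. The theorem says that whichever density is drawn, every degree is close to it.

\subsection{Sparse limits}

We say a sequence of models with $n\to\infty$ has \emph{limiting degree distribution} $q$ if $q$ is a probability distribution on $\{0,1,2,\dots\}$ and $\hat q(k)\to q(k)$ in probability for each $k$. Nothing is assumed about moments.

\begin{thm}\label{thm:limits}
A distribution $q$ is the limiting degree distribution of some sequence of admissible degree models if and only if it has a finite mean $\mu$ and
\begin{equation}\label{eq:criterion}
\sum_k q(k)x^k\le\exp\Big\{\frac\mu2(x^2-1)\Big\}\qquad\text{for all }x\ge0 .
\end{equation}
For any other $q$ there is a $\delta>0$ such that the event $\max_k|\hat q(k)-q(k)|\le\delta$ has probability $n^{-\omega(1)}$, uniformly over admissible models.
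\end{thm}

The right side of \eqref{eq:criterion} is the generating function of $2\cdot\mathrm{Poisson}(\mu/2)$. That distribution is therefore attainable, and the factor $2$ in Theorem~\ref{thm:structure}(ii) cannot be lowered. Expanding \eqref{eq:criterion} at $x=1$, and taking $x^2=k/\mu$, gives
\[
\operatorname{Var}(q)\le2\mu,\qquad \sum_{j\ge k}q(j)\le\Big(\frac{e\mu}{k}\Big)^{k/2}\quad(k\ge\mu).
\]
Power laws are excluded, with or without an exponential cut-off. So are the geometric and negative binomial distributions.

\subsection{Additional terms}\label{sec:extra}

Applied models usually contain other statistics as well, such as covariate or homophily effects. If these have bounded influence per edge, the tails remain lighter than exponential.

\begin{thm}\label{thm:robust}
For even $n$ let $P_n(G)\propto\exp\{T_n(G)-\sum_vh_n(d_v)\}$, where $h_n$ is arbitrary and $T_n$ is any function that changes by at most $L$ when one edge is added. Suppose the limiting degree distribution is $q$, and $P_n(m\le\mu)\to1$ for some constant $\mu$. Then $q(k)\le C^k/\sqrt{k!}$ for all $k$, with $C$ depending only on $L$ and $\mu$.
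\end{thm}

On the other hand, one global term removes the obstruction entirely. The following is a variant of the ensembles of \citet{bck} and \citet{dms}, included to show what is missing from \eqref{eq:model}.

\begin{prop}\label{prop:repair}
For any distribution $q$, the models
\[
P_n(G)\propto\frac{1}{(2|E|-1)!!}\prod_vq(d_v)\,d_v!\qquad(n\text{ even})
\]
have limiting degree distribution $q$.
\end{prop}

\begin{rem}
The added cost $\log(2|E|-1)!!$ is convex in the number of edges $|E|$. A concave cost, which would preserve submodularity, cannot serve. It is a minimum of at most $n^2$ affine functions of $|E|$, each of which can be absorbed into $h$. The probability of any event is then at most the sum of its probabilities under $n^2$ degree models, and the last part of Theorem~\ref{thm:limits} applies.
\end{rem}

\section{A Polynomial Time Sampler}\label{sec:sampler}

Our method is rejection sampling on degree sequences. It chooses the number of edges directly, so it never has to move between phases.

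Let $N(d)$ be the number of graphs with degree sequence $d$. For even $D$ we compare it with two explicit quantities:
\[
M(d)=\frac{(D-1)!!}{\prod_vd_v!},\qquad B(d)=\max_{\lambda'\in[0,1]}\prod_vb_{\lambda'}(d_v).
\]
The maximum is attained at the density $\lambda$ of $d$. Let $\epsilon$ be the absolute constant of Theorem~\ref{thm:enum}. When $1<m<n-2$, we call $v$ an \emph{outlier} if $|d_v-m|>n^\epsilon\sigma$. Set $U(d)=0$ for odd $D$, and for even $D$ set
\[
U(d)=\begin{cases}
M(d)&m\le1,\\
M(n-1-d)&m\ge n-2,\\
2B(d)&1<m<n-2\text{ and there is no outlier},\\
0&\text{otherwise.}
\end{cases}
\]

\begin{algorithm}[H]
Compute $Y=\sum_dU(d)\prod_vw(d_v)$ by dynamic programming. One trial is:
\begin{enumerate}
\item Draw $d$ with probability $U(d)\prod_vw(d_v)/Y$.
\item If $m\le1$, pair the $D$ half-edges uniformly at random, and accept the result if it is simple. If $m\ge n-2$, do the same for the complement.
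\item Otherwise compute an estimate $\hat N$ of $N(d)$ by Theorem~\ref{thm:js}. With probability $\min\{1,\hat N/U(d)\}$, accept a nearly uniform graph with degrees $d$.
\end{enumerate}
Return the first accepted graph. Estimate $Z$ by $Y$ times the fraction of trials accepted.
\caption{\label{alg:sampler}Sampling a degree model}
\end{algorithm}

\begin{thm}\label{thm:sampler}
There is a constant $c>0$ and a randomised algorithm with the following property. Given admissible rational weights $w$ and an accuracy $\exp(-n^c)\le\xi<1$, it runs in time polynomial in the input length and $1/\xi$. It returns a graph whose distribution is within total variation distance $\xi$ of \eqref{eq:model}, and a number that lies in $(1\pm\xi)Z$ with probability at least $3/4$.
\end{thm}

\begin{rem}
Averaging samples gives the expected degree distribution. The log-likelihood is concave in $h$, and its gradient is the expected degree histogram minus the observed one. Projected stochastic gradient ascent therefore maximises it to inverse polynomial accuracy in polynomial time, over any box of polynomial size. For odd $n$ we add the linear constraints \eqref{eq:second}.
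\end{rem}

\section{Degree Model Theory}\label{sec:theory}

The enumeration formula of McKay, Wormald and Liebenau (Theorem~\ref{thm:enum}) compares $N(d)$ with $B(d)$, but only for nearly regular sequences. An arbitrary $w$ might appear to favour other sequences, and the key step is Proposition~\ref{prop:outliers}, which shows that it cannot. The main results are deduced in Sections~\ref{sec:mainproofs} to~\ref{sec:extraproofs}.

Throughout, $n$ is large and $x_v=d_v-m$. Taking complements replaces $w(k)$ by $w(n-1-k)$ and $\lambda$ by $1-\lambda$. It preserves $Z$, $\Phi$, $\sigma$ and admissibility.

\subsection{Bounds for one vertex}

For $\lambda\in(0,1)$ define $I_\lambda(k)=\log\big(b_{k/(n-1)}(k)/b_\lambda(k)\big)$. This is half the rate function of the $\mathrm{Binomial}(n-1,\lambda)$ distribution, whose mean and variance we denote by $m$ and $\sigma^2$. Explicitly,
\[
2I_\lambda(k)=\kappa(k,m)+\kappa(n-1-k,\,n-1-m),\qquad\kappa(a,b)=a\log\frac ab-a+b,
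\]
where $0\le\kappa(a,b)\le(a-b)^2/b$. Bernstein's bound on the rate function and this identity give, respectively,
\begin{equation}\label{eq:I}
I_\lambda(k)\ge\frac{(k-m)^2}{4(\sigma^2+|k-m|)},\qquad I_\lambda(k)\ge\frac k2\Big(\log\frac km-1\Big).
\end{equation}

\begin{lem}\label{lem:single}
For all $\lambda\in(0,1)$, all $k$ and all $x>0$,
\begin{align}
w(k)b_\lambda(k)&\le\Phi\,e^{-I_\lambda(k)},\label{eq:point}\\
\sum_kw(k)b_\lambda(k)x^k&\le\Phi\,(1-\lambda+\lambda x^2)^{(n-1)/2}.\label{eq:pgf}
\end{align}
The second bound also holds for $\lambda\in\{0,1\}$.
\end{lem}
\begin{proof}
The first bound restates $w(k)b_{k/(n-1)}(k)\le\Phi$. For the second, put $\lambda'=\lambda x^2/(1-\lambda+\lambda x^2)$. Then
\begin{equation}\label{eq:tilt}
b_\lambda(k)x^k=b_{\lambda'}(k)\,(1-\lambda+\lambda x^2)^{(n-1)/2},
\end{equation}
and we use $\phi(\lambda')\le\Phi$.
\end{proof}

Take $x=e^s$ in \eqref{eq:pgf} and apply Bennett's bound to the binomial moment generating function. For $K\sim q_\lambda$ and $|s|\le1/2$ we get
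\begin{equation}\label{eq:mgf}
\E\,e^{s(K-m)}\le\frac{\Phi}{\phi(\lambda)}\exp\big\{\sigma^2s^2(1+2|s|)\big\}.
\end{equation}

\subsection{A lower bound on the partition function}

\begin{lem}\label{lem:lower}
An admissible model has $Z\ge c\,n^{-2}\Phi^n$.
\end{lem}
\begin{proof}
Let $\lambda_*$ maximise $\phi$, chosen as in the definition of admissibility if $n$ is odd. By complementation assume $\lambda_*\le1/2$. If $\lambda_*=0$, the empty graph has weight $\Phi^n$. Otherwise put $q=q_{\lambda_*}$ and $\mu=(n-1)\lambda_*$. Letting $s\to0$ from both sides in \eqref{eq:mgf} shows that $q$ has mean $\mu$ and variance at most $2\mu$.

Let $d$ have independent entries with distribution $q$. Since $B(d)\ge\prod_vb_{\lambda_*}(d_v)$,
\[
Z\ge\Phi^n\,\E\Big[\frac{N(d)}{B(d)}\,;\,D\text{ even}\Big].
\]
We will use that a sum of $r$ entries is even with probability $\frac12\big(1+(\E(-1)^{d_1})^r\big)$.

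\emph{Case $\mu\ge1/2$.} Let $r$ be the even member of $\{n-1,n\}$. The first $r$ entries have even sum with probability at least $1/2$. With probability at least $3/4$ they satisfy
\[
\sum(d_v-\mu)^2\le20n\mu,\qquad\Big|\sum(d_v-\mu)\Big|\le\sqrt{20n\mu},\qquad\max|d_v-\mu|\le n^\epsilon\sqrt\mu .
\]
Indeed the first two each fail with probability at most $1/10$. By \eqref{eq:I} and \eqref{eq:point}, a given entry violates the third with probability at most $e^{-cn^\epsilon}$. If $n$ is odd, admissibility shows that the last entry is even and obeys the third bound with probability at least $n^{-2}/2$. When all this happens, $m=\mu+O(\sqrt{\mu/n})$ and $\sigma^2\ge\mu/3$. Theorem~\ref{thm:enum} then applies with $\gamma=O(1)$, so $N(d)\ge cB(d)$.

\emph{Case $\mu<1/2$.} Now $q(0)\ge1-\mu>1/2$, so $D$ is even with probability at least $1/2$. Let $C_1$ be a large constant. If $n\mu\le C_1$, then $d=0$ has probability at least $e^{-2C_1}$, and $N(0)=B(0)=1$. Otherwise, by the inequalities of Chebyshev and Markov, with probability at least $3/4$ we have $n\mu/2\le D\le n$ and $\sum d_v^2\le25n\mu\le50D$. Theorem~\ref{thm:config} and Lemma~\ref{lem:stirling} give $N(d)\ge cM(d)\ge cB(d)$.
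\end{proof}

\subsection{Nearly empty graphs}

\begin{lem}\label{lem:empty}
The sum of $M(d)\prod_vw(d_v)$ over sequences with even $D\le n$ is at most $Cn\Phi^n$. Those with $\max_vd_v>\log n$ contribute at most $n^{-\omega(1)}\Phi^n$.
\end{lem}
\begin{proof}
The sequence $d=0$ contributes at most $\Phi^n$. Fix $0<D\le n$, which fixes $\lambda$. By Lemma~\ref{lem:stirling} each summand is at most $C\prod_va(d_v)$, where $a(k)=w(k)b_\lambda(k)e^{k^2/(n-1)}$. As $m\le1$, \eqref{eq:I} and \eqref{eq:point} give $w(k)b_\lambda(k)\le\Phi(e/k)^{k/2}$. Hence
\[
\sum_ka(k)\le\Phi+\frac{\Phi}{n-1}\sum_{k\ge1}k^2e^k\Big(\frac ek\Big)^{k/2}\le\Phi\Big(1+\frac Cn\Big),
\qquad\sum_{k>\log n}a(k)\le n^{-\omega(1)}\Phi .
\]
Summing the products over all $d$, and then over $D$, gives both claims.
\end{proof}

\subsection{Outliers at low density}

Suppose $1<m<n-2$. Write $t=n^\epsilon\sigma$ and let $S$ be the set of outliers. Since $\sigma\ge1/2$, the first bound in \eqref{eq:I} gives
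\begin{equation}\label{eq:outlier}
I_\lambda(d_v)\ge\frac{n^\epsilon}{16}\cdot\frac{|x_v|}{t}\ge\frac{n^\epsilon}{16}\qquad(v\in S).
\end{equation}
By \eqref{eq:point}, each outlier carries a factor $e^{-I_\lambda(d_v)}$ whatever $w$ is. We can therefore afford to lose half of this exponent when bounding $N(d)$. Put $\lambda_0=e^{-55}$.

\begin{lem}\label{lem:sparse}
If $D$ is even, $m>1$ and $\lambda\le\lambda_0$, then
\[
N(d)\le2B(d)\exp\Big\{\frac12\sum_{v\in S}I_\lambda(d_v)\Big\}.
\]
\end{lem}
\begin{proof}
We begin with a classical exchange argument. Suppose $d_v\ge d_u+2$, and move one unit of degree from $v$ to $u$. Classify graphs by the edges avoiding $\{u,v\}$, the status of $uv$, and the number of neighbours that each other vertex has in $\{u,v\}$. Within a class let $j$ be the number of common neighbours, plus one if $uv$ is an edge. A class containing graphs with degrees $d$ contains exactly $\binom{d_u+d_v-2j}{d_v-j}$ of them. The move multiplies this count by
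\[
\frac{d_v-j}{d_u+1-j}\ge\frac{d_v}{d_u+1}.
\]
So such moves never decrease $N(d)\prod_vd_v!$.

If $S$ is empty, Theorem~\ref{thm:enum} gives the result. Otherwise put $X=\sum_{v\in S}|x_v|>t$. Form $S'$ by adding $\lceil X/t\rceil$ further vertices to $S$, or all vertices if there are too few. The average degree on $S'$ is within $2t$ of $m$, and
\[
|S'|\le\frac{3X}t,\qquad\sum_{v\in S'}x_v^2\le\sum_{v\in S}x_v^2+2Xt\le3\sum_{v\in S}x_v^2 .
\]
Apply moves within $S'$ until its degrees differ by at most one. The resulting sequence $d'$ has mean $m$ and deviations at most $2t+1$, so $N(d')\le2B(d')$. Therefore
\[
\frac{N(d)}{2B(d)}\le\prod_{v\in S'}\frac{(n-1-d_v)!}{(n-1-d'_v)!}.
\]
For $0\le a<n$ we have $0\le\log a!-(a\log a-a)\le\log n$. Since $d$ and $d'$ have the same sum on $S'$, and $\kappa\ge0$, the logarithm of the product is at most
\[
\sum_{v\in S'}\big[\kappa(n-1-d_v,\,n-1-m)+\log n\big]\le\sum_{v\in S}\Big[\frac{6x_v^2}{n}+\frac{3|x_v|\log n}{t}\Big].
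\]
The second term in the last bracket is $o(I_\lambda(d_v))$ by \eqref{eq:outlier}. It remains to check that $I_\lambda(d_v)\ge24x_v^2/n$. If $|x_v|\le n/200$, this follows from the first bound in \eqref{eq:I}. Otherwise $d_v\ge x_v>n/200$, so $\log(d_v/m)\ge49$, and the second bound gives $I_\lambda(d_v)\ge24d_v\ge24x_v^2/n$.
\end{proof}

\subsection{Outliers at high density}

The previous argument loses too much when $\lambda$ is not small. In that range we first show that edges are evenly spread, and then use switchings. Put $\tau=n^{(3+\epsilon)/2}$, and let $e(R)$ be the number of edges inside a vertex set $R$. Call a graph \emph{quasirandom} if
\[
\sum_v|x_v|\le\tau\qquad\text{and}\qquad\Big|e(R)-\lambda\binom{|R|}2\Big|\le2\tau\quad\text{for all }R.
\]

\begin{lem}\label{lem:quasi}
The graphs that are not quasirandom have total weight at most $e^{-n}\Phi^n$.
\end{lem}
\begin{proof}
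Fix a graphical sequence $d$, and write $\lambda_v=d_v/(n-1)=\sin^2\theta_v$ with $\theta_v\in[0,\pi/2]$. The $\mathrm{Binomial}(n-1,\lambda_v)$ distribution has mass at least $1/n$ at its mode $d_v$. Combined with $w(d_v)b_{\lambda_v}(d_v)\le\Phi$, this gives
\[
w(d_v)\le n\Phi\,(\sin\theta_v)^{d_v}(\cos\theta_v)^{n-1-d_v}.
\]
A graph $G$ with degrees $d$ thus has weight at most
\[
(n\Phi)^n\prod_{uv\in E}\sin\theta_u\sin\theta_v\prod_{uv\notin E}\cos\theta_u\cos\theta_v=(n\Phi)^n\,Q(G)\prod_{u<v}\cos(\theta_u-\theta_v).
\]
Here $Q$ has independent edges with probabilities $p_{uv}=\sin\theta_u\sin\theta_v/\cos(\theta_u-\theta_v)$. The denominators are positive, as degrees $0$ and $n-1$ cannot both occur. The odds of $p_{uv}$ are the geometric mean of the odds of $\lambda_u$ and $\lambda_v$, so $p_{uv}$ lies between $\lambda_u$ and $\lambda_v$.

Using $\cos y\le e^{-y^2/2}$ and $|\lambda_u-\lambda_v|\le|\theta_u-\theta_v|$,
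\[
\prod_{u<v}\cos(\theta_u-\theta_v)\le\exp\Big\{-\frac n2\sum_v(\lambda_v-\lambda)^2\Big\}\le\exp\Big\{-\frac{(\sum_v|x_v|)^2}{2n^2}\Big\}.
\]
If $\sum|x_v|>\tau$, this is at most $\exp(-n^{1+\epsilon}/2)$. Otherwise $\sum_{u<v}|p_{uv}-\lambda|\le\sum|x_v|\le\tau$. Hoeffding's inequality then shows that the condition on $e(R)$ fails for some $R$ with $Q$-probability at most $2^{n+1}\exp(-4n^{1+\epsilon})$. Summing over at most $n^n$ sequences gives the result.
\end{proof}

\begin{lem}\label{lem:dense}
Suppose $\lambda_0\le\lambda\le1-\lambda_0$. For some multiple $\lambda'\in[0,1]$ of $1/\binom n2$, the number of quasirandom graphs with degrees $d$ is at most
\[
2\prod_{v\notin S}b_{\lambda'}(d_v)\prod_{v\in S}b_\lambda(d_v)\,e^{I_\lambda(d_v)/2}.
\]
\end{lem}
\begin{proof}
Let $\mathcal G_0$ be the set of these graphs, and assume it is nonempty. We treat the outliers in turn, changing each degree in steps of two until it is within $2$ of $m$. To lower the degree of $v$, choose non-adjacent neighbours $a,b$ of $v$, delete $va$ and $vb$, and add $ab$. To raise it, do the same in the complement. No other degree changes. Let $\mathcal G_i$ be the set of graphs reachable after $i$ steps. There are at most $\tau/2$ steps, so all these graphs satisfy $|e(R)-\lambda\binom{|R|}2|\le4\tau$, with the original $\lambda$.

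Consider a step from degree $k>m$ to $k-2$. Each graph in $\mathcal G_i$ has at least $(1-\lambda)\binom k2-4\tau$ successors. A predecessor of a graph in $\mathcal G_{i+1}$ is specified by an edge among the $n+1-k$ non-neighbours of $v$. Since $k\ge\lambda_0(n-1)$ and $\tau=o(n^2)$, double counting gives
\[
\frac{|\mathcal G_i|}{|\mathcal G_{i+1}|}\le\frac{\lambda\binom{n+1-k}2+4\tau}{(1-\lambda)\binom k2-4\tau}\le\frac{b_\lambda(k)}{b_\lambda(k-2)}\Big(1+\frac{C\tau}{(n-k)^2}\Big).
\]
Sum the logarithm of the last factor over the steps at $v$. If $|x_v|\le\lambda_0n/2$, the sum is $O(|x_v|\tau/n^2)$, which is $o(x_v^2/n)$ because $|x_v|\ge cn^{1/2+\epsilon}$. Otherwise it is at most $\sum_{j\ge1}\log(1+C\tau/j^2)=O(\sqrt\tau)$, which is again $o(x_v^2/n)$. By \eqref{eq:I} it is $o(I_\lambda(d_v))$ in both cases. Steps that raise a degree are symmetric. For the final sequence $d'$ we obtain
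\[
|\mathcal G_0|\le N(d')\prod_{v\in S}\frac{b_\lambda(d_v)}{b_\lambda(d'_v)}\,e^{I_\lambda(d_v)/4}.
\]
The mean of $d'$ is within $\tau/n=o(t)$ of $m$, so Theorem~\ref{thm:enum} gives $N(d')\le2\prod_vb_{\lambda'}(d'_v)$, where $\lambda'$ is the density of $d'$. For $v\in S$ we have $|d'_v-m|\le2$, and so
\[
\frac{b_{\lambda'}(d'_v)}{b_\lambda(d'_v)}\le e^{I_\lambda(d'_v)}\le2\le e^{I_\lambda(d_v)/4}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:outliers}
For any $w$, the graphs with $1<m<n-2$ that have an outlier have total weight at most $\exp(-n^{\epsilon/2})\Phi^n$.
\end{prop}
\begin{proof}
Set aside the graphs of Lemma~\ref{lem:quasi}. Apply Lemma~\ref{lem:sparse}, its complement, or Lemma~\ref{lem:dense}, followed by \eqref{eq:point} and \eqref{eq:outlier}. The remaining graphs with degrees $d$ have total weight at most
\[
2\big(\Phi e^{-n^\epsilon/32}\big)^{|S|}\prod_{v\notin S}w(d_v)b_{\lambda'}(d_v)
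\]
for one of at most $n^2$ values $\lambda'$. Summing over $\lambda'$, nonempty $S$ and all $d$ gives at most $2n^2\Phi^n\big[(1+ne^{-n^\epsilon/32})^n-1\big]$. Adding $e^{-n}\Phi^n$ gives the claim for large $n$.
\end{proof}

\subsection{Main proofs}\label{sec:mainproofs}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The sum of $B(d)\prod_vw(d_v)$ over sequences of a given density $\lambda$ is at most $\phi(\lambda)^n$. With Lemma~\ref{lem:empty} this gives
\begin{equation}\label{eq:Y}
Y=\sum_dU(d)\prod_vw(d_v)\le Cn^2\Phi^n .
\end{equation}
We have $N(d)\le U(d)$ except on the sequences of Proposition~\ref{prop:outliers}. This proves the upper bound on $Z$, and Lemma~\ref{lem:lower} is the lower bound.

Discard the sequences with an outlier, those with $m\le1$ and $\max d_v>\log n$, and the complements of the latter. Their probability is $n^{-\omega(1)}$. All other sequences with even sum have $N(d)\le CnB(d)$, by Theorem~\ref{thm:enum} or Lemma~\ref{lem:stirling}. For them
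\begin{equation}\label{eq:dom}
P(d)\le n^4\prod_v\frac{w(d_v)b_\lambda(d_v)}{\Phi}=n^4\Big(\frac{\phi(\lambda)}\Phi\Big)^n\prod_vq_\lambda(d_v).
\end{equation}
There are at most $n^2$ densities. Those with $\phi(\lambda)<(1-\eta)\Phi$, where $\eta=(A+7)\log n/n$, thus have total probability at most $n^{-A-1}$.

Fix any other density, and with it $m$ and $\sigma$. The remaining claims are trivial if $\lambda\in\{0,1\}$. Otherwise, by \eqref{eq:dom}, it suffices to show that each fails with probability at most $n^{-A-7}$ for independent degrees with distribution $q_\lambda$. For (iii) this is Hoeffding's inequality and a union bound over $k$. For (i) it follows from $q_\lambda(k)\le2e^{-I_\lambda(k)}$ and \eqref{eq:I}.

For (ii), average \eqref{eq:mgf} over $s=\pm\eta^{1/3}/\sqrt{1+\sigma^2}$ and use $\cosh y\ge1+y^2/2$:
\[
1+\frac{s^2}2\E(K-m)^2\le1+\sigma^2s^2\big(1+O(\eta^{1/3})\big)+O(\eta).
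\]
So $\E(K-m)^2\le2\sigma^2+O(\eta^{1/3})(1+\sigma^2)$. By (i) we may truncate each $x_v^2$ at $O((1+\sigma^2)\log^2n)$. By Hoeffding's inequality, the truncated average exceeds its mean by at most $O((1+\sigma^2)n^{-1/2}\log^{5/2}n)$ with the required probability. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\emph{Necessity.} Suppose that no $\delta$ as in the last assertion exists, as is the case for any limiting degree distribution. Letting $\delta\to0$ slowly, Theorem~\ref{thm:structure}(iii) supplies models and densities $\lambda_n$, along a subsequence, with $q_{\lambda_n}\to q$ pointwise and $\phi(\lambda_n)/\Phi\to1$. Put $m_n=(n-1)\lambda_n$. By \eqref{eq:pgf},
\[
\sum_kq_{\lambda_n}(k)x^k\le(1+o(1))\exp\Big\{\frac{m_n}2(x^2-1)\Big\}.
\]
At $x=1/2$ the left side has a positive limit, so $m_n$ is bounded, and we may assume $m_n\to\mu$. Fatou's lemma gives \eqref{eq:criterion} for $x>0$, and continuity gives it at $0$. The two sides agree at $x=1$, so their derivatives agree there, and $\mu$ is the mean of $q$.

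\emph{Sufficiency.} The case $\mu=0$ is trivial. Let $\mu>0$, and let $g$ be the generating function of $q$. By a diagonal argument, it is enough to attain distributions arbitrarily close to $q$. Binomial thinning with retention probability $p\in(0,1)$ gives mean $p\mu$, positive mass at $0$, and generating function
\[
g(1-p+px)\le\exp\Big\{\frac{p\mu}2(x^2-1)-\frac\mu2\,p(1-p)(x-1)^2\Big\}.
\]
Next move the mass beyond a large cut-off onto two consecutive integers, preserving its mean. This does not increase the generating function, since $x^k$ is convex in $k$. We may therefore assume that $q$ has finite support, that $q(0)>0$, and that \eqref{eq:criterion} is strict for $x\ne1$.

Put $\lambda_1=\mu/(n-1)$ and $w(k)=q(k)/b_{\lambda_1}(k)$. For large $n$ we have $\phi(1)=0$. Parametrise the other densities by $\lambda=\lambda_1x^2/(1-\lambda_1+\lambda_1x^2)$ with $x\ge0$. By \eqref{eq:tilt},
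\[
q_\lambda(k)=\frac{q(k)x^k}{g(x)},\qquad
\phi(\lambda)=\frac{g(x)}{\big(1+\frac{\mu(x^2-1)}{n-1}\big)^{(n-1)/2}}\longrightarrow g(x)e^{-\mu(x^2-1)/2}.
\]
The convergence is uniform on $[0,\infty)$. It is so on compact sets, and for $x\ge1$ the denominator increases with $n$, so eventually exceeds a fixed polynomial of higher degree than $g$. The limit vanishes at infinity and has its unique maximum at $x=1$. Hence $\phi(\lambda)/\Phi\to1$ forces $x\to1$ and $q_\lambda\to q$. Since $q(0)>0$, the models are admissible for large $n$, and Theorem~\ref{thm:structure}(iii) gives $\hat q\to q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

\begin{proof}
Bounded $n$ is handled by enumeration. For large $n$ we use Algorithm~\ref{alg:sampler}. For each even $D$, the quantity $U(d)\prod_vw(d_v)$ is a rational number depending on $D$, times a product of rational single-vertex factors. All have polynomial length, and the absence of outliers is a condition on each vertex separately. Repeated convolution therefore computes $Y$ and implements Step 1 in polynomial time.

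For Step 3, complement if necessary so that $m\le(n-1)/2$, and remove the vertices of degree zero. If $m\le n^{1/4}$, the largest degree is at most $2n^\epsilon m\le2n^{3/10}$, so at least $n^{1-\epsilon}/2$ vertices remain. If $m>n^{1/4}$, all degrees lie in $[m/2,\,2n/3]$ and differ by at most $2n^\epsilon\sqrt m$. In both cases the condition of Theorem~\ref{thm:js} holds, and $d$ is graphical by Theorem~\ref{thm:enum}.

Let $Z'$ be the total weight of graphs with $U(d)>0$. If counting and sampling in Step 3 were exact, a trial would accept with probability $Z'/Y$, and an accepted graph would follow \eqref{eq:model} conditioned on $U(d)>0$. By Proposition~\ref{prop:outliers} and Lemma~\ref{lem:lower}, $1-Z'/Z\le\xi/10$ whenever $\xi\ge\exp(-n^{\epsilon/3})$. By \eqref{eq:Y}, $Z'/Y\ge cn^{-4}$. So $Cn^4\xi^{-2}$ trials contain an acceptance with probability at least $1-\xi/10$. By Chebyshev's inequality, they also estimate $Z'/Y$ to relative error $\xi/2$ with probability at least $9/10$.

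Finally, run Step 3 with error and failure probability $\xi^3n^{-5}$. The whole computation can then be coupled to the exact one except with probability $O(\xi/n)$.
\end{proof}

\subsection{Models with additional terms}\label{sec:extraproofs}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Here constants depend on $L$ and $\mu$. Normalise so that $T_n$ vanishes on the empty graph and $Z=1$. By Theorem~\ref{thm:enum}, or directly for $k\in\{0,n-1\}$, the number of $k$-regular graphs is at least
\[
b_{k/(n-1)}(k)^n\ge\Big(\frac{n-1}{ek}\Big)^{kn/2}.
\]
Each has probability at least $w(k)^ne^{-Lkn/2}$. We can therefore write $w(k)=a(k)(C_0k/n)^{k/2}$, with $a(k)\le1$ and $C_0=2e^{L+1}$.

For $D\le\mu n$, the bound $N(d)\le M(d)\le D^{D/2}\prod_v(e/d_v)^{d_v}$ now gives
\[
P_n(d)\le e^{Cn}\prod_va(d_v)\,d_v^{-d_v/2}.
\]
There are at most $2^{(\mu+1)n}$ such sequences. So with probability tending to one, $D\le\mu n$ and
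\[
\sum_v\Big[\log\frac1{a(d_v)}+\frac12d_v\log d_v\Big]\le C_1n .
\]
This has two consequences. At least half the vertices have degree at most $2\mu$, so some $j=j_n\le2\mu$ has $a(j)\ge e^{-2C_1}$. Also, for any $R>1$, at most $2C_1n/\log R$ vertices have a neighbour of degree above $R$.

Fix $k>2\mu$ and put $r=k-j$. Among vertices of degree $k$ with no neighbour of degree above $R$, each is within distance three of at most $(1+kR)(1+R)$ others. Let $R$ grow slowly. With probability tending to one, there are then at least $(q(k)^2-o(1))n^2$ ordered pairs $(u,v)$ of vertices of degree $k$ at distance at least four.

For such a pair, delete the edges from $u$ to its first $r$ neighbours, and likewise for $v$. Join these two sets of neighbours by any of the $r!$ perfect matchings. The result $G'$ is simple. The degrees of $u$ and $v$ become $j$ and no others change, so
\[
P_n(G)\le e^{3Lr}\frac{w(k)^2}{w(j)^2}P_n(G')\le C^kk^kn^{-r}P_n(G').
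\]
Given $G'$, the operation is determined by $(u,v)$ and a set of $r$ oriented edges, which leaves at most $n^2(\mu n)^r/r!$ choices. Summing over all operations gives $q(k)^2\,r!\le C^kk^k/r!+o(1)$. Since $r!\ge k!/k^{2\mu}$ and $k^k\le e^kk!$, we conclude that $q(k)^2\le C^k/k!$. Enlarging $C$ covers $k\le2\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Assume $q(0)<1$, the other case being trivial. A sequence $d$ has total weight $\frac{N(d)}{M(d)}\prod_vq(d_v)\le\prod_vq(d_v)$. By Hoeffding's inequality, the event $|\hat q(k)-q(k)|>\delta$ has weight at most $2e^{-2\delta^2n}$. Choose $R$ with $q([0,R])\ge e^{-\delta^2}$ and $q([1,R])>0$. Independent degrees conditioned to be at most $R$ have even sum with probability at least $1/2$. Their sum tends to infinity in probability, and $\sum d_v^2\le RD$. By Theorem~\ref{thm:config} the normalising constant is at least $c_Re^{-\delta^2n}/4$ for large $n$, and the result follows.
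\end{proof}

\section{Conclusion and Discussion}

\subsection{Summary of contributions}

Up to polynomial factors, the degrees in an admissible degree model are dominated by a one-parameter mixture of independent samples. A component matters only if its density nearly maximises $\phi$, and that requirement becomes the criterion \eqref{eq:criterion} in the sparse limit. The same structure rules out hubs and makes rejection sampling efficient.

\subsection{Applications}

The logarithmic and square-root priors of \citet{thesis} are concave, with $h(k)=\beta k+o(k)$. For fixed parameters we have $\phi(\lambda)=e^{o(n)}(e^{-\beta}\sqrt\lambda+\sqrt{1-\lambda})^{n-1}$, so their samples are nearly regular with density tending to $1/(1+e^{2\beta})$. Letting the parameters vary with $n$ can make the samples sparse, but not scale-free. This concerns the priors as distributions. It does not contradict the reported performance of their convex relaxations as regularisers.

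For network analysis, Theorem~\ref{thm:structure}(ii) gives a check that needs no fitting. If a large sparse network has degree variance clearly above twice its mean degree, no admissible degree model is likely to generate a graph resembling it. A fit can match its degree histogram in expectation only by averaging over graphs that do not.

\subsection{Open problems}

Our results are asymptotic, with poor constants, and we make no claim that Algorithm~\ref{alg:sampler} is fast in practice. Its guarantee also stops at accuracy $\exp(-n^c)$. Triangle and shared partner counts have unbounded change statistics, so they fall outside Theorem~\ref{thm:robust}. Finally, we do not know whether some exchangeable prior with a submodular cost, of a form not considered here, can be scale-free. Such a prior would be a natural starting point for convex structure learning.

\appendix
\section{Counting and Sampling Theorems}\label{sec:appendix}

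The following formula was conjectured by McKay and Wormald, who proved it at high and low densities \citep{mw90,mw91}. The proof was completed by \citet{lw}. We state only the range we need.

\begin{thm}\label{thm:enum}
There is an absolute constant $\epsilon>0$ such that, uniformly over sequences with $D$ even, $1/4\le m\le n-5/4$ and $\max_v|d_v-m|\le n^{2\epsilon}\sigma$,
\[
N(d)=\big(\sqrt2+o(1)\big)\,e^{(1-\gamma^2)/4}B(d),\qquad\gamma=\frac{\sum_v(d_v-m)^2}{(n-1)\sigma^2}.
\]
\end{thm}
We take $\epsilon$ rational and at most $1/20$. As $1<\sqrt2e^{1/4}<2$, for large $n$ we have $N(d)\le2B(d)$ in this range, and $N(d)\ge B(d)$ if $d$ is also constant.

\begin{thm}[\citealp{bollobas,janson}]\label{thm:config}
For even $D$, give each vertex $v$ a set of $d_v$ half-edges and pair them uniformly at random. The result is simple with probability $N(d)/M(d)$, and is then uniform among graphs with degrees $d$. For each $K$ there are $c_K,D_K>0$ such that this probability is at least $c_K$ whenever $D\ge D_K$ and $\sum_vd_v^2\le KD$.
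\end{thm}

\begin{thm}[\citealp{js,jms}]\label{thm:js}
Consider graphical sequences on $n$ vertices whose smallest degree $\delta$ and largest degree $\Delta$ satisfy $(\Delta-\delta+1)^2\le4\delta(n-\Delta-1)$. For these there is a fully polynomial randomised approximation scheme for $N(d)$, and a fully polynomial almost uniform sampler of graphs with degrees $d$.
\end{thm}

\begin{lem}\label{lem:stirling}
For even $D\le n$ we have $cB(d)\le M(d)\le CB(d)\exp\{\sum_vd_v^2/(n-1)\}$.
\end{lem}
\begin{proof}
By Stirling's formula, $(D-1)!!$ is within constant factors of $(D/e)^{D/2}$. So is $(n-1)^D\lambda^{D/2}(1-\lambda)^{\binom n2-D/2}$, since $\lambda=D/(n(n-1))=O(1/n)$. It remains to apply
\[
e^{-k^2/(n-1)}\le\frac{k!}{(n-1)^k}\binom{n-1}k\le1
\]
at each vertex. The left inequality follows from $-\int_0^a\log(1-y)\,dy\le a^2$ with $a=k/(n-1)$.
\end{proof}

\end{document}
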